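# The Optimal Cost of Hijacking High-dimensional Offline Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms are often replayed on logged data, with feedback supplied by a public reward model. Hosseini, Najafi and Soleymani Baghshah (2026) studied how small a change to a linear reward model can force UCB along a prescribed sequence of arms. For $K$ arms, horizon $T$ and product data in dimension $d\ge KT$, they bound the required perturbation by $O(\sqrt{T^3\log T\log d/(Kd)})$. We show that for $d\gtrsim T\ge 2K$ the worst-case cost has the exact order
$$\sqrt{\frac{T+K\log T\,\log(eT/K)}{d}}.$$
The result holds for subgaussian data whose coordinates may be dependent. We then bound the cost of each individual trajectory. If its runs of consecutive pulls have lengths $\ell_r$, the noise in the data adds at most order $\sqrt{\mathcal H/d}$ to the cost, where $\mathcal H\asymp\sum_r\log(e\ell_r)$, and dimension $d\gtrsim\mathcal H$ suffices. The horizon can therefore be exponential in the dimension. A matching lower bound holds for every trajectory with $\mathcal H\ge KT^{\varepsilon}$. Finally, for continuous data of full support, all trajectories are almost surely feasible exactly when $d\ge T-2$.

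## 1 Introduction

Multi-armed bandits offer a cheap way to compare generative models. Each model is an arm, its stored outputs form a log, and a reward model scores an output when the arm is pulled. Hosseini et al. (2026), cited below as HNS, observed that this procedure can be attacked before it starts. An adversary who sees the logs can edit the weights of the reward model so that UCB (Auer et al., 2002) follows a trajectory of the adversary's choice. Their Theorem 3.4 bounds the norm of the edit by
$$O\Big(\sqrt{T^3\log T\,\log d/(Kd)}\Big)\qquad\text{for } d\ge KT. \tag{1}$$

This bound explains why attacks get cheaper as the dimension grows. However, it falls below the norm of the original weights only when $d\gg T^3/K$, and it has no accompanying lower bound. It also requires independent coordinates, and HNS conjecture that near-product measures should be enough. We know of no later improvement of (1); Appendix A reviews the neighbouring literature. Our contributions are as follows.

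**The optimal rate.** We improve (1) by a factor of order at least $T/\sqrt K$ and prove a matching lower bound for all $T\ge 2K$, including the logarithms (Theorem 3.3).

**The cost of each trajectory.** We bound the cost of a target by a deterministic term plus a noise term that depends only on its run lengths. The bound holds for all targets simultaneously and applies far below $d=T$ (Theorem 3.4). It is tight up to constants for every target that is not too simple (Theorem 3.5 and Corollary 3.6).

**Dependent coordinates.** The upper bounds need only subgaussian samples whose norms are not too small. This establishes the conjectured extension beyond product measures for a broad subgaussian class.

**The exact feasibility threshold.** We replace the condition $d>(T-K)(K-1)$ of HNS by $d\ge T-2$, which cannot be lowered (Theorem 3.2).

## 2 Problem Definition and Notation

There are $K\ge2$ arms. The log of arm $i$ is an i.i.d. sequence $X^{(i)}_1,X^{(i)}_2,\dots$ from a law $P_i$ on $\mathbb R^d$ with mean $\mu_i$, and the logs are independent. The $n$-th pull of arm $i$ earns $(w+\delta)^\top X^{(i)}_n$, where $\delta$ is the attack. All vector norms are Euclidean. We normalize $\|w\|=1$ and $\|\mu_i\|\le1$, and assume nothing else about the means.

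A *target* is a sequence $a\in[K]^T$ with $T>K$ and $a_t=t$ for $t\le K$. Let $N_i(t)=\#\{u<t:a_u=i\}$. Let $X\in\mathbb R^{T\times d}$ have as its $t$-th row the sample $X_t$ that is read in round $t$ when the bandit follows $a$. Write $X=M+Z$, where $M$ has rows $\mu_{a_t}$. The rows $Z_t$ are independent and centered.

For a reward sequence $y\in\mathbb R^T$, let $\bar y_{i,n}$ be the average of $y$ over the first $n$ rounds in which $a$ pulls $i$. The UCB score in round $t>K$ is
$$\Lambda_t(i;y)=\bar y_{i,N_i(t)}+\frac{\beta_t}{\sqrt{N_i(t)}},\qquad \beta_t=\sqrt{2\log t}.$$
Let $\mathcal P^\circ$ be the set of $y$ such that $\Lambda_t(a_t;y)>\Lambda_t(i;y)$ for all $K<t\le T$ and $i\ne a_t$. Let $\mathcal P$ be the polyhedron defined by the corresponding weak inequalities.

**Our Problem:** Determine the cost of the full-trajectory attack,
$$\rho(a)=\inf\{\|\delta\|:\ X(w+\delta)\in\mathcal P^\circ\}.$$
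This is the quantity $\|\delta^*\|_2$ of HNS. We call $a$ *feasible* if $\rho(a)<\infty$.

For the norm bounds we use the following conditions on the residual $\zeta=X^{(i)}_1-\mu_i$ of every arm.

* **(A1)** $\mathbb E e^{\langle v,\zeta\rangle}\le e^{L^2\|v\|^2/2}$ for all $v$.
* **(A2)** $\mathbb P(\|\zeta\|^2<\kappa d)\le 2e^{-\kappa d}$.
* **(A3)** $\operatorname{Var}(w^\top\zeta)\ge\kappa$.

Positive constants $c,C$ depend only on $L$ and $\kappa$ unless stated otherwise, and may change from line to line.

By Bernstein's inequality, all three conditions hold for product measures with identity covariance and uniformly subgaussian coordinates. They also hold for laws with identity covariance that satisfy a log-Sobolev inequality with a bounded constant, by concentration of Lipschitz functions. Condition (A2) is automatic for residuals of norm $\sqrt d$.

*Remark.* HNS state no tail condition, but their proof uses a Gaussian singular value estimate and a Chernoff bound. Some such condition is necessary. Let the residual coordinates be independent, equal to $\pm\eta^{-1/2}$ with probability $\eta/2$ each and to $0$ otherwise. Take $K=2$ and $a=(1,2,1,2,2,1)$. With probability at least $1-6d\eta$ we have $Z=0$. The score differences in rounds 3 and 5 are then equal for every $\delta$, so $a$ is infeasible.

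## 3 Method

We first choose a deterministic reward sequence that produces the target. We then realize it with the weights, as accurately as UCB requires. Exact interpolation is wasteful: while one arm is being pulled repeatedly, its score only has to stay high enough.

A *run* is a maximal interval of rounds on which $a$ is constant. Let $\ell_1,\dots,\ell_s$ be the run lengths, let $H_n=\sum_{k\le n}1/k$, and put
$$\mathcal H(a)=\sum_{r=1}^sH_{\ell_r},\qquad \Phi=K\log T\,\log(eT/K).$$
Then $K\le s\le\mathcal H(a)\le s\log(eT/s)\le T$, and $\Phi\le T\log T$.

### 3.1 Optimization

The deterministic part of the cost is the value of a quadratic program that does not involve the samples:
$$\Gamma(a)^2=\min_{p\in\mathcal P}\ (p-Mw)^\top G^{-1}(p-Mw),\qquad G=MM^\top+dI.$$
For data with identity covariance, $G=\mathbb E XX^\top$.

Let $n_t=N_{a_t}(t)+1$. Let $t^+$ be the next round after $t$ in which $a_t$ is pulled, or $T+1$ if there is none. Let $\mathcal C$ be the convex cone generated by the vectors $e_t-e_{t+1}$ with $a_t=a_{t+1}$. Adding an element of $\mathcal C$ moves reward to earlier rounds of the same run.

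**Proposition 3.1 (Reward sequences).** *For every target:*

1. *The vector $p^0_t=\sqrt{n_t-1}\,\beta_t-\sqrt{n_t}\,\beta_{t^+}$ belongs to $\mathcal P^\circ$.*
2. *$\mathcal P^\circ+\mathcal C+\mathbb R\mathbf 1\subseteq\mathcal P^\circ$.*
3. *With $J(a)=\sum_t(n_t-1)(\beta_{t^+}-\beta_t)^2$,*
$$\sqrt d\,\Gamma(a)\le\|Mw\|+2\sqrt\Phi+\sqrt{J(a)},\qquad J(a)\le 2T.$$

All proofs for this section are in Appendix B.

### 3.2 Theoretical Guarantees: Feasibility and Optimal Attack Norm

**Theorem 3.2 (Feasibility threshold).**

1. *If every $P_i$ gives zero mass to every affine hyperplane and $d\ge T-2$, then almost surely every target of length $T$ is feasible.*
2. *If every $P_i$ has full support, $T\ge K+2$ and $d\le T-3$, then every target with $a_{K+1}=a_{K+2}$ is infeasible with positive probability.*
3. *If $d<(K-1)(\lfloor T/K\rfloor-1)$, then for every realization of the logs some target of length $T$ is infeasible.*

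The next theorem replaces (1).

**Theorem 3.3 (Optimal worst-case norm).**

1. *Assume (A1) and (A2). Let $x\ge1$ and $d\ge C(T+x)$. With probability at least $1-e^{-x}$, every target of length $T$ satisfies*
$$\rho(a)\le C\sqrt{\frac{T+K\log T\,\log(eT/K)+x}{d}}.$$
2. *Assume (A1) and (A3), and let $d\ge T\ge2K$. There is a fixed target for which, with probability at least $1-Ce^{-cT}$,*
$$\rho(a)\ge c\sqrt{\frac{T+K\log T\,\log(eT/K)}{d}}.$$

Taking $x=\log d$ gives the confidence level of HNS whenever $d\ge CT$. Their range $d\ge KT$ contains further values of $d$ only when $K$ is bounded. For Gaussian data and $d$ above an absolute constant, Remark B.3 covers those values too.

Many targets are much cheaper than the worst case and need far fewer dimensions.

**Theorem 3.4 (Upper bound for each target).** *Assume (A1) and (A2), and let $x\ge1$. With probability at least $1-e^{-x}$, the following holds simultaneously for all horizons and all targets with $d\ge C(\mathcal H(a)+x)$:*
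$$\rho(a)\le C\left(\Gamma(a)+\sqrt{\frac{\mathcal H(a)+x}{d}}\right).$$

In particular, the adversary may choose the target after reading the logs. The proof works with the dual cone of $\mathcal C$, which consists of the vectors that are nonincreasing on each run. Its statistical dimension is exactly $\mathcal H(a)$, so $Z^\top$ can be well conditioned on it even when $d\ll T$. Up to a constant, $\mathcal H(a)$ is also a code length for the run lengths, which pays for the union bound over targets.

For the converse, let $n_r'$ be the number of earlier pulls of the arm that takes over when run $r$ ends. Put
$$\mathcal H^-(a)=\sum_{K<r<s}H_{\min(\ell_r,n'_r)},\qquad \ell_{\max}=\max_r\ell_r.$$
We always have $s-K-1\le\mathcal H^-(a)\le\mathcal H(a)$.

**Theorem 3.5 (Lower bounds for each target).** *Assume (A1) and (A3), and fix a target.*

1. *For $1\le x\le d$, with probability at least $1-2e^{-x}$, we have $\Gamma(a)\le C\big(\rho(a)+\sqrt{x/d}\big)$.*
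2. *If $\mathcal H^-(a)\ge C\Phi$, then for every $d$, with probability at least $1-C\exp(-c\mathcal H^-(a)/H_{\ell_{\max}})$,*
$$\rho(a)\ge c\sqrt{\frac{\mathcal H^-(a)}{d+\mathcal H^-(a)}}.$$

**Corollary 3.6 (Exact order for each target).** *Assume (A1)–(A3), fix $\varepsilon\in(0,1)$, and allow the constants to depend on $\varepsilon$. Fix a target with $T\ge C$ and $\mathcal H(a)\ge KT^\varepsilon$. With probability at least $1-C\exp(-c\mathcal H(a)/\log T)$,*
$$\rho(a)\asymp\Gamma(a)+\sqrt{\mathcal H(a)/d}\quad\text{if } d\ge C\mathcal H(a),\qquad\quad \rho(a)\ge c\quad\text{otherwise.}$$

For these targets, an attack of vanishing norm exists precisely when $\Gamma(a)\to0$ and $d/\mathcal H(a)\to\infty$.

## 4 Examples

We assume (A1)–(A3) and consider two questions. **(Q1)** For how long can one perturbation hold the bandit on a chosen arm? **(Q2)** How does the cost depend on the switching frequency?

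### 4.1 Holding a Single Arm

Let $a_t=j$ for all $t>K$. Then $\mathcal H(a)\le K+H_T$. Give every pull of $j$ the reward $w^\top\mu_j$, and give the single pull of each other arm the reward $w^\top\mu_j-\beta_T$. This sequence lies in $\mathcal P^\circ$, so $\sqrt d\,\Gamma(a)\le\sqrt K(2+\beta_T)$. By Theorem 3.4, with probability at least $1-1/T$,
$$\rho(a)\le C\sqrt{K\log T/d}\qquad\text{whenever } d\ge C(K+\log T).$$
For large $d/K$, an attack of any fixed small norm $\eta$ therefore controls UCB for $\exp(c\eta^2d/K)$ rounds.

### 4.2 Round Robin in Blocks

Take $K\ge3$ and the means of HNS: $w^\top\mu_{i^*}=1$, and $w^\top\mu_i=0$ for $i\ne i^*$. After the first $K$ rounds, cycle through the suboptimal arms, pulling each $\ell$ times in a row. Suppose $T\ge CK\ell^2\log^2T$.

All but $O(K)$ runs have length $\ell$ and $n_r'\ge\ell$. Hence $\mathcal H^-\asymp\mathcal H\asymp(T/\ell)\log(e\ell)$, and this exceeds $C\Phi$.

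To bound $\Gamma$, note that $\|Mw\|=1$ and that $\beta_{t^+}-\beta_t\le(t^+-t)/t$ for $t\ge2$. Rounds with $t^+=t+1$ contribute at most $\log T$ to $J$ in total. The end of the $k$-th block of an arm contributes at most $\ell\beta_{T+1}^2$ if $k=1$, and at most $k\ell/(k-1)^2$ if $k\ge2$. Thus $J\le CK\ell\log T$, and $d\,\Gamma^2\le C\mathcal H$.

Theorems 3.4 and 3.5 now give, with probability at least $1-Ce^{-cT/\ell}$,
$$\rho(a)\asymp\sqrt{\frac{T\log(e\ell)}{\ell\, d}}\qquad\text{whenever } d\ge \frac{CT\log(e\ell)}{\ell}.$$

## 5 Conclusion

We determined the worst-case cost of full-trajectory attacks on UCB with a linear reward model, and the exact dimension at which such attacks become almost surely feasible. For an individual target, the effect of noise is governed by its run lengths. Our bounds for individual targets need not match when $\mathcal H(a)/K$ is subpolynomial in $T$, and we leave that range open. We have not treated nonlinear reward models.

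## Appendix A: Related Work

The threat model and its formulation as a quadratic program are due to HNS. Earlier attacks alter the rewards directly. Jun et al. (2018) steer UCB to one arm by suppressing its competitors, and Zuo (2024) shows that a cost of roughly $\sqrt{\log T}$ is necessary and sufficient for this. The reward sequence in Section 4.1 uses their suppression idea. Liu and Shroff (2019) express offline poisoning of the next UCB decision as a quadratic program. Zeng et al. (2026) prove matching bounds for injecting fake records into a warm-start log. These works promote a single arm and measure cost in altered rewards or added samples, so they do not bound the weight perturbation needed for a general trajectory.

Several of our tools are established. Measuring a cone by its statistical dimension follows Amelunxen et al. (2014), who also computed that dimension for the monotone cone. Soloff et al. (2019) gave the distribution-free version used in our lower bound. Lemma B.1 is a variant of known results on matrices with independent columns (Vershynin, 2010; Bartl and Mendelson, 2021; Plan and Vershynin, 2025), and its proof is the usual decoupling argument. Part 3 of Theorem 3.2 uses the classical linear-dependence bound on the number of points that halfspaces can shatter.

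## Appendix B: Proofs

We drop the argument $a$ from $\rho,\Gamma,\mathcal H,\mathcal H^-$ and $J$. Write $N_i=N_i(T+1)$. Concavity of the logarithm gives
$$\sum_t\frac1{n_t}=\sum_iH_{N_i}\le K\log(eT/K)\le\Phi. \tag{2}$$

### B.1 Reward sequences and feasibility

**Proof of Proposition 3.1.** (1) Fix a round $t>K$ and an arm $i$, and put $n=N_i(t)$. Let $\tau\ge t$ be the round of pull $n+1$ of arm $i$, or $T+1$ if there is none. The first $n$ rewards of arm $i$ telescope to $-\sqrt n\,\beta_\tau$, so
$$\Lambda_t(i;p^0)=(\beta_t-\beta_\tau)/\sqrt n.$$
This is zero for $i=a_t$ and negative for every other arm.

(2) Adding a constant shifts all scores equally. If $a_t=a_{t+1}$, adding a positive multiple of $e_t-e_{t+1}$ raises $\Lambda_{t+1}(a_{t+1})$ and changes no other score.

(3) Since $G\succeq dI$, we have $\sqrt d\,\Gamma\le\|Mw\|+\|p^0\|$. Write
$$-p^0_t=(\sqrt{n_t}-\sqrt{n_t-1})\beta_{t^+}+\sqrt{n_t-1}\,(\beta_{t^+}-\beta_t).$$
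By (2), the first summand has squared norm at most $2\log(T+1)\sum_t1/n_t\le4\Phi$. The second has squared norm $J$. Moreover,
$$(\beta_{t^+}-\beta_t)^2\le\beta_{t^+}^2-\beta_t^2\le2\sum_{t\le u<t^+}\frac1u.$$
For fixed $u\le T$, the rounds $t$ with $t\le u<t^+$ are the most recent pulls of the arms played so far. Their counts $n_t$ sum to $u$. Exchanging the order of summation gives $J\le2T$. ∎

**Proof of Theorem 3.2.** The last reward affects no score, so in this proof we delete the last row of $X$ and work in $\mathbb R^{T-1}$.

(1) Any $k\le T-2\le d$ points lie in an affine hyperplane. By induction, $X_1,\dots,X_{T-1}$ are almost surely affinely independent. Hence $p^0=Xv+b\mathbf 1$ for some $v\in\mathbb R^d$ and $b\in\mathbb R$. By Proposition 3.1, the attack $\delta=v-w$ succeeds. There are only finitely many targets of length $T$.

(2) Write the constraints defining $\mathcal P^\circ$ as $\langle f_k,y\rangle>b_k$. Each $f_k$ is a difference of two averages, so $f_k\perp\mathbf 1$.

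Suppose $y$ is orthogonal to all $f_k$. Then in each round the $K$ current averages agree. Consecutive rounds share at least one average, so all running averages agree and $y$ is constant. Thus the $f_k$ span $\mathbf 1^\perp$.

Round $K+2$ has a constraint with $b_k=\beta_{K+2}(1-2^{-1/2})>0$. Therefore
$$\Omega=\Big\{\sum_k\theta_kf_k:\ \theta_k>0\text{ for all }k,\ \sum_k\theta_kb_k>0\Big\}$$
is a nonempty open subset of $\mathbf 1^\perp$. Every $\lambda\in\Omega$ satisfies $\langle\lambda,y\rangle>0$ on $\mathcal P^\circ$.

Choose $\lambda_0\in\Omega$. Since $d\le T-3$, there is a matrix $X_0$ with $d$ independent columns in $\{\mathbf 1,\lambda_0\}^\perp$. For $X$ near $X_0$, project $\lambda_0$ onto the orthogonal complement of $\mathbf 1$ and the columns of $X$. By continuity, the result $\lambda$ lies in $\Omega$. As $\langle\lambda,Xv\rangle=0$ for all $v$, the target is infeasible. By full support, this neighbourhood of $X_0$ has positive probability.

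(3) Let $q=\lfloor T/K\rfloor$. For $1\le i<K$ and $1\le n<q$, put
$$D_{i,n}=\sum_{k\le n}\big(X^{(i)}_k-X^{(i+1)}_k\big).$$
There are more than $d$ such vectors, so $\sum\theta_{i,n}D_{i,n}=0$ for some $\theta\ne0$.

Take a target that begins with $q$ cycles, each pulling every arm once. In cycle $n+1$, let $i$ precede $i+1$ exactly when $\theta_{i,n}\ge0$. Such an order exists because every orientation of a path is acyclic. When the first of these two arms is pulled, both have count $n$. Successful weights $v$ must therefore have $v^\top D_{i,n}>0$ when $\theta_{i,n}\ge0$, and $v^\top D_{i,n}<0$ otherwise. This gives $\sum\theta_{i,n}v^\top D_{i,n}>0$, a contradiction. ∎

### B.2 Probabilistic tools

For a bounded set $S$, let $\omega(S)=\mathbb E\sup_{v\in S}\langle g,v\rangle$ with $g$ standard Gaussian, and let $R(S)=\sup_{v\in S}\|v\|$. We use four published facts.

**(F1) Talagrand's comparison inequality** (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). If a random vector $\zeta$ satisfies (A1), $0\in S$ and $\nu\ge1$, then
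$$\Big\|\sup_{v\in S}|\langle\zeta,v\rangle|\Big\|_{L^\nu}\le C\big(\omega(S)+\sqrt\nu\,R(S)\big).$$
A matrix $Z$ with independent rows satisfying (A1) itself satisfies (A1) as a vector in $\mathbb R^{Td}$. Chevet's inequality (ibid., Theorem 8.7.1) bounds the width of $\{\lambda u^\top:\lambda\in S,u\in U\}$ by $C(\omega(S)R(U)+\omega(U)R(S))$. So if $0\in S$, $0\in U$ and $R(S)\le1$,
$$\Big\|\sup_{\lambda\in S,u\in U}|\lambda^\top Zu|\Big\|_{L^\nu}\le C\Big(\omega(U)+\big(\omega(S)+\sqrt\nu\big)R(U)\Big). \tag{3}$$

**(F2) Monotone projections** (Soloff et al., 2019). Let $\xi\in\mathbb R^m$ have i.i.d. centered entries of variance $\sigma^2$. Its projection onto the nondecreasing vectors has expected squared norm $\sigma^2H_m$. Its projection onto the nonnegative nondecreasing vectors has expected squared norm
$$\sum_{k\le m}\mathbb E\Big(\frac{\xi_1+\dots+\xi_k}{k}\Big)_+^2.$$
The supremum of $\langle g,\cdot\rangle$ over the unit ball of a closed convex cone is the norm of the projection of $g$ onto that cone. Hence the unit ball of a product of monotone cones of lengths $m_r$ has squared width at most $\sum_rH_{m_r}$.

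**(F3) The weighted Hardy inequality** (Copson, 1928). For positive weights $\ell_r$ and real $z_r$,
$$\sum_r\ell_r\Big(\frac{\sum_{k\le r}\ell_kz_k}{\sum_{k\le r}\ell_k}\Big)^2\le4\sum_r\ell_rz_r^2.$$

**(F4) Lower tails** (Maurer, 2003). For independent $W_r\ge0$,
$$\mathbb P\Big(\sum W_r\le\tfrac12\sum\mathbb EW_r\Big)\le\exp\Big(-\frac{(\sum\mathbb EW_r)^2}{8\sum\mathbb EW_r^2}\Big).$$

**Lemma B.1.** *Assume (A1). Let $S\ni0$ be a fixed subset of the unit ball of $\mathbb R^T$, and let $\nu\ge\max(1,\omega(S)^2)$. Let $\Pi$ be a fixed orthogonal projection of rank $k$ in $\mathbb R^d$. Each of the following holds with probability at least $1-e^{-\nu}$:*
$$\sup_{\lambda\in S}\|\Pi Z^\top\lambda\|\le C\sqrt{k+\nu}, \tag{4}$$
$$\sup_{\lambda\in S}\Big|\sum_{t\ne u}\lambda_t\lambda_u\langle Z_t,Z_u\rangle\Big|\le C(\sqrt{d\nu}+\nu). \tag{5}$$

*Proof.* By Markov's inequality, it suffices to bound the $L^\nu$ norms. For (4), apply (3) with $U$ the unit ball of the range of $\Pi$.

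For (5), let $I$ be a uniformly random subset of $[T]$, and let $Z_I$ be $Z$ with the rows outside $I$ set to zero. The sum in (5) equals $4\,\mathbb E_I\langle Z_I^\top\lambda,Z_{I^c}^\top\lambda\rangle$. By Minkowski's inequality, we may fix $I$.

The set $U=Z_{I^c}^\top S$ is independent of $Z_I$. Applying (3) conditionally on it gives
$$\Big\|\sup_{\lambda\in S}|\langle Z_I^\top\lambda,Z_{I^c}^\top\lambda\rangle|\Big\|_{L^\nu}\le C\big(\|\omega(U)\|_{L^\nu}+\sqrt\nu\,\|R(U)\|_{L^\nu}\big).$$
Using (3) with the unit ball of $\mathbb R^d$, we get $\|R(U)\|_{L^\nu}\le C(\sqrt d+\sqrt\nu)$. Next, $\omega(U)=\mathbb E_g\sup_{\lambda\in S}\lambda^\top Z_{I^c}g$. Minkowski's inequality and (3) with the set $\{0,g\}$ give
$$\|\omega(U)\|_{L^\nu}\le C\sqrt\nu\,\mathbb E\|g\|\le C\sqrt{d\nu}.\qquad∎$$

### B.3 Upper bounds

Let $\Pi$ be the projection onto $V=\operatorname{span}(w,\mu_1,\dots,\mu_K)$, and let $Q=I-\Pi$. The dual cone
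$$\mathcal C^*=\{\lambda:\langle\lambda,z\rangle\ge0\text{ for all }z\in\mathcal C\}$$
consists of the vectors that are nonincreasing on each run.

**Lemma B.2.** *Suppose $\|QZ^\top\lambda\|\ge\sigma>0$ and $\|\Pi Z^\top\lambda\|\le b$ for every unit vector $\lambda\in\mathcal C^*$. Then*
$$\rho\le\Gamma+\frac{\sqrt d\,\Gamma+b(1+\Gamma)}{\sigma}.$$

*Proof.* Take $p\in\mathcal P^\circ$ and set
$$\alpha=G^{-1}(p-Mw),\qquad \gamma^2=\alpha^\top G\alpha=\|M^\top\alpha\|^2+d\|\alpha\|^2,\qquad v=w+M^\top\alpha.$$
Then $v\in V$, $\|v-w\|\le\gamma$, and $\|p-Mv\|=d\|\alpha\|\le\sqrt d\,\gamma$. Put $r=(\sqrt d\,\gamma+b(1+\gamma))/\sigma$. Since $MQ=0$,
$$D=\{X(v+Qu)-p:\|u\|\le r\}=\{(Mv-p)+Zv+ZQu:\|u\|\le r\}.$$
For every unit $\lambda\in\mathcal C^*$,
$$\max_{z\in D}\langle\lambda,z\rangle\ge-\sqrt d\,\gamma-b\|v\|+r\sigma\ge0.$$
If the compact convex set $D$ were disjoint from the closed cone $\mathcal C$, strict separation would give a unit $\lambda\in\mathcal C^*$ for which this maximum is negative. So $D$ meets $\mathcal C$.

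For some $\|u\|\le r$ we therefore have $X(v+Qu)\in p+\mathcal C\subseteq\mathcal P^\circ$. Hence $\rho\le\gamma+r$. Since $\mathcal P^\circ$ is nonempty, it is dense in $\mathcal P$, and we may let $\gamma\to\Gamma$. ∎

**Proof of Theorem 3.4.** Call a target *admissible* if $d\ge C_0(\mathcal H+x)$, where $C_0$ is a large constant. We may assume that one exists.

*A union bound over targets.* The *profile* of a target lists, for each arm, the lengths of its runs in order. The profile determines $\mathcal H$. It also determines the pair $(Z,\mathcal C^*)$ up to a common permutation of the rounds.

For each profile, apply Lemma B.1 to the unit ball of $\mathcal C^*$ with $\nu=3\mathcal H+x$, as (F2) permits. We have
$$\sum_{\ell\ge1}e^{-3H_\ell}\le\sum_{\ell\ge1}(\ell+1)^{-3}<\frac14.$$
So the total failure probability, over all profiles of all horizons, is at most
$$2e^{-x}\Big(\sum_{k\ge1}4^{-k}\Big)^K\le e^{-x}/2.$$

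*Norms of the samples.* An admissible target has $K\le\mathcal H\le d/C_0$ and
$$T\le\prod_r(\ell_r+1)\le e^{\mathcal H}\le e^{d/C_0}.$$
Thus all admissible targets together use at most $e^{2d/C_0}$ samples. By (A2), all their residuals have squared norm at least $\kappa d$, except with probability $2e^{2d/C_0-\kappa d}$. This is at most $e^{-x}/2$ for large $C_0$.

*Conclusion.* Work on both events. For an admissible target, $\operatorname{rank}\Pi\le K+1\le\nu\le3d/C_0$. Every unit $\lambda\in\mathcal C^*$ satisfies $\|\Pi Z^\top\lambda\|\le C\sqrt\nu$. For large $C_0$, it also satisfies
$$\begin{aligned}\|QZ^\top\lambda\|^2&=\sum_t\lambda_t^2\|Z_t\|^2+\sum_{t\ne u}\lambda_t\lambda_u\langle Z_t,Z_u\rangle-\|\Pi Z^\top\lambda\|^2\\&\ge\kappa d-C(\sqrt{d\nu}+\nu)\ \ge\ \kappa d/2.\end{aligned}$$
Lemma B.2 gives $\rho\le C\Gamma+C(1+\Gamma)\sqrt{\nu/d}$. The theorem follows because $\nu\le d$. ∎

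**Proof of Theorem 3.3, part 1.** We have $\mathcal H\le T$ and $\|Mw\|\le\sqrt T$. Proposition 3.1 gives $d\,\Gamma^2\le C(T+\Phi)$. Now apply Theorem 3.4. ∎

**Remark B.3.** Suppose $P_i=\mathcal N(\mu_i,I)$ and $d\ge KT$, and fix a target. Then $T\le d/2$ and $K\le\sqrt d$. In a basis of $V^\perp$, the matrix $QZ^\top$ is standard Gaussian with at least $d-K-1$ rows. Its least singular value is at least $\sqrt{d-K-1}-\sqrt T-u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001).

Taking $u=\sqrt d/10$ gives $\sigma=\sqrt d/10$ in Lemma B.2 once $d$ exceeds an absolute constant. Estimate (4) gives $b=C\sqrt{T+\log d}$. So the bound of Theorem 3.3 with $x=\log d$ holds for this target with probability at least $1-2/d$.

### B.4 Lower bounds

Throughout, $\delta$ is any vector, possibly depending on the data, for which $y=X(w+\delta)$ lies in $\mathcal P$. The events used below do not depend on $\delta$.

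**Proof of Theorem 3.5, part 1.** Assume $\Gamma>0$. Let $p^*$ attain the minimum defining $\Gamma$, and put $\alpha=G^{-1}(p^*-Mw)$. This vector is deterministic, with $\|M^\top\alpha\|\le\Gamma$ and $\|\alpha\|\le\Gamma/\sqrt d$. First-order optimality gives $\langle\alpha,y-p^*\rangle\ge0$. Hence
$$\Gamma^2\le\langle\alpha,y-Mw\rangle\le|\alpha^\top Zw|+\big(\|M^\top\alpha\|+\|Z^\top\alpha\|\big)\|\delta\|.$$
Apply (4) to $S=\{0,\alpha/\|\alpha\|\}$ with $\nu=x$, once with the projection $ww^\top$ and once with the identity. With probability at least $1-2e^{-x}$, we get $|\alpha^\top Zw|\le C\Gamma\sqrt{x/d}$ and $\|Z^\top\alpha\|\le C\Gamma$. Divide by $\Gamma$. ∎

**Proof of Theorem 3.5, part 2.** The rewards just before a switch must be small. We test this requirement against the positive part of the noise.

*Step 1: the constraint at a switch.* For a run $r$ of arm $i$, let $\hat n_r$ be the number of pulls of $i$ up to the end of that run. Define the linear map $B$ on $\mathbb R^T$ by $(By)_t=\bar y_{i,\hat n_r}$ for $t$ in run $r$. It fixes vectors that are constant on each arm, so $(I-B)M=0$.

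Replacing $y$ by its averages over runs does not change $By$ or increase $\|y\|$. Applying (F3) to each arm, and then (2), gives
$$\|B\|_{\rm op}\le2,\qquad \|B\|_F^2=\sum_{r=1}^s\frac{\ell_r}{\hat n_r}\le K\log(eT/K). \tag{6}$$

From now on, $r$ ranges over $K<r<s$. Fix such a run, of arm $i$, and write $n=\hat n_r$ and $n'=n_r'$. Let arm $j$ take over in round $\tau$. For $1\le k\le\ell_r$, put $t=\tau-k$. Then $t>K$ and $1\le n-k\le t$. The decisions in rounds $t$ and $\tau$ imply
$$\bar y_{i,n-k}+\frac{\beta_t}{\sqrt{n-k}}\ge\bar y_{j,n'}+\frac{\beta_t}{\sqrt{n'}},\qquad \bar y_{j,n'}+\frac{\beta_\tau}{\sqrt{n'}}\ge\bar y_{i,n}+\frac{\beta_t}{\sqrt n}.$$
Add these and multiply by $n-k$. Use $\beta_\tau-\beta_t\le k/t$ and
$$(n-k)\Big(\frac1{\sqrt{n-k}}-\frac1{\sqrt n}\Big)\le\frac k{2\sqrt n}.$$
The result is
$$\sum_{u=\tau-k}^{\tau-1}\big((I-B)y\big)_u=(n-k)(\bar y_{i,n}-\bar y_{i,n-k})\le k\epsilon_r,\qquad \epsilon_r=\frac{\beta_T}{2\sqrt{\hat n_r}}+\frac1{\sqrt{n_r'}}. \tag{7}$$

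*Step 2: windows.* Let $\theta\in(0,1)$ be a constant to be chosen in Step 5. Until then, no constant depends on $\theta$. Let $I_r$ consist of the last
$$m_r=\min(\ell_r,\lceil\theta n_r'\rceil)$$
rounds of run $r$, and put $h=\sum_rH_{m_r}$. Since $m_r\le\min(\ell_r,n_r')\le m_r/\theta$, we have
$$H_{m_r}\le H_{\min(\ell_r,n_r')}\le H_{m_r}+\log(1/\theta).$$
Therefore
$$\mathcal H^-/\log(e/\theta)\le h\le\mathcal H^-. \tag{8}$$

Among the runs followed by a given arm, the values $n_r'$ are distinct. So $\sum_r1/n_r'\le\Phi$ by (2). There are at most $\mathcal H^-$ windows, and $m_r\le\theta n_r'+1$. Together with (6), this gives
$$\sum_rm_r\epsilon_r^2\le\log T\sum_r\frac{\ell_r}{\hat n_r}+2\sum_r\frac{m_r}{n_r'}\le3\Phi+2\theta\mathcal H^-. \tag{9}$$

*Step 3: the test vector.* Let $\xi=Zw$. On each $I_r$, let $\lambda$ be the projection of $\xi|_{I_r}$ onto the nonnegative nondecreasing vectors. Set $\lambda=0$ elsewhere. As for any projection onto a closed convex cone, $\langle\lambda,\xi\rangle=\|\lambda\|^2$.

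On $I_r$, the vector $\lambda$ is a nonnegative combination of indicators of suffixes. By (7), Cauchy–Schwarz and (9),
$$\langle\lambda,(I-B)y\rangle\le\sum_r\epsilon_r\|\lambda|_{I_r}\|_1\le\|\lambda\|\sqrt{3\Phi+2\theta\mathcal H^-}.$$
Since $(I-B)y=(I-B)(\xi+Z\delta)$, it follows that
$$\|\lambda\|^2\le\|\lambda\|\Big(\sqrt{3\Phi+2\theta\mathcal H^-}+\|B\xi\|+\|BZ\|_{\rm op}\|\delta\|\Big)+\|Z^\top\lambda\|\,\|\delta\|. \tag{10}$$

*Step 4: probability estimates.* By (6), the set $\{B^\top u/2:\|u\|\le1\}$ lies in the unit ball and has squared width at most $\Phi$. Apply (4) to it with $\nu=\Phi+\theta\mathcal H^-$, using the projections $ww^\top$ and $I$.

Also apply (4), with the identity and $\nu=\mathcal H^-$, to the unit ball of the vectors that are supported on the windows and nondecreasing on each. This is allowed by (F2) and (8). With probability at least $1-3e^{-\theta\mathcal H^-}$,
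$$\|B\xi\|\le C\sqrt{\Phi+\theta\mathcal H^-},\quad \|BZ\|_{\rm op}\le C\sqrt{d+\Phi+\mathcal H^-},\quad \|Z^\top\lambda\|\le C\sqrt{d+\mathcal H^-}\,\|\lambda\|. \tag{11}$$

It remains to bound $\|\lambda\|$ from below. The variables $W_r=\|\lambda|_{I_r}\|^2$ are independent. Let $Y$ be the sum of $k$ entries of $\xi$ from one window, divided by $\sqrt k$. It is centered, with $\mathbb EY^2\ge\kappa$ by (A3) and $\mathbb EY^4\le C$ by (A1). Hölder's inequality gives
$$\mathbb EY_+=\tfrac12\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{2(\mathbb EY^4)^{1/2}}\ge c.$$
So $\mathbb EY_+^2\ge c$, and (F2) gives $\mathbb EW_r\ge cH_{m_r}$. Fact (F1) with $\nu=4$, together with the width bound in (F2), gives $\mathbb EW_r^2\le CH_{m_r}^2$. By (F4),
$$\|\lambda\|^2\ge ch\quad\text{with probability at least }1-\exp(-ch/H_{\ell_{\max}}). \tag{12}$$

*Step 5: conclusion.* Divide (10) by $\|\lambda\|$ and insert (8), (11) and (12):
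$$c_1\sqrt{\frac{\mathcal H^-}{\log(e/\theta)}}\le C_1\sqrt{\Phi+\theta\mathcal H^-}+C_1\sqrt{d+\Phi+\mathcal H^-}\,\|\delta\|.$$
Here $c_1$ and $C_1$ do not depend on $\theta$. Choose $\theta$ so that $8C_1^2\theta\log(e/\theta)\le c_1^2$. If $\mathcal H^-\ge\Phi/\theta$, the first term on the right is at most half of the left side. The claim follows. ∎

**Proof of Theorem 3.3, part 2.** Let $C_2$ be a large constant.

*Case $T\ge C_2\Phi$.* Take round robin over all arms. Then $\ell_{\max}=1$ and $\mathcal H^-=T-K-1\ge T/4$. Since $d\ge T$, part 2 of Theorem 3.5 gives $\rho\ge c\sqrt{T/d}$ with probability at least $1-Ce^{-cT}$. This is the claim in this case.

*Case $T<C_2\Phi$.* Let arm $i$ minimize $w^\top\mu_i$, and let $q=\lfloor T/(2K)\rfloor\ge1$. After the first $K$ rounds, pull $i$ for $Kq$ rounds. Then run $q-1$ cycles through all arms, each ending with $i$. Fill the remaining rounds arbitrarily.

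For $1\le n\le q$, round $t_n=K(q+n)$ pulls $i$. In that round, every other arm has count $n$, while $N_i(t_n)\ge Kq\ge2n$. Also $t_n\ge T/2\ge\sqrt T$, so $\beta_{t_n}^2\ge\log T$.

Take $p\in\mathcal P$ and put $z=p-Mw$. By the choice of $i$, for every $j\ne i$ and $n\le q$,
$$\bar z_{i,N_i(t_n)}-\bar z_{j,n}\ge\beta_{t_n}\Big(\frac1{\sqrt n}-\frac1{\sqrt{2n}}\Big)\ge\frac14\sqrt{\frac{\log T}{n}}.$$
Take Euclidean norms over the $(K-1)q$ pairs $(j,n)$. The first term contributes at most $\|z\|$, because $|\bar z_{i,N_i(t_n)}|\le\|z\|/\sqrt{Kq}$. The second contributes at most $2\|z\|$, by (F3) with unit weights. Hence
$$3\|z\|\ge\tfrac14\sqrt{(K-1)H_q\log T}.$$
Since $H_q\ge\max\{1,\log(T/(2K))\}\ge\frac13\log(eT/K)$, we get $\|z\|^2\ge c\Phi$.

Moreover $\|M\|_{\rm op}^2\le T\le d$, so $G\preceq2dI$. Thus $\Gamma\ge c\sqrt{\Phi/d}\ge c'\sqrt{(T+\Phi)/d}$. Apply part 1 of Theorem 3.5 with $x=c''T$ for a small constant $c''$. If $x<1$, the claimed probability bound is vacuous once $C\ge e$ and $c\le c''$. ∎

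**Proof of Corollary 3.6.** We have $H_{\ell_r}\le2\log T$ for every run. So a run with $K<r<s$ and $n_r'\ge T^{\varepsilon/2}$ satisfies
$$H_{\min(\ell_r,n_r')}\ge(\varepsilon/4)H_{\ell_r}.$$
Each value of $n_r'$ occurs at most $K$ times, so there are at most $KT^{\varepsilon/2}+K+1$ other runs. For large $T$, these contribute at most $\mathcal H/2$ to $\mathcal H$. Therefore $\mathcal H^-\ge\varepsilon\mathcal H/8$. This exceeds $C\Phi$ for large $T$, because $\Phi\le2K\log^2T$.

Part 2 of Theorem 3.5 now gives $\rho\ge c\sqrt{\mathcal H/(d+\mathcal H)}$, which settles the case $d<C\mathcal H$. If $d\ge C\mathcal H$, it gives $\rho\ge c\sqrt{\mathcal H/d}$. Part 1 with $x=\mathcal H$ then gives $\Gamma\le C\rho$. Theorem 3.4 with $x=\mathcal H$ supplies the matching upper bound. ∎
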